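\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Complexity Analysis for Data Compression Based Classification of Scalar Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression based classification splits $N$ scalar samples into at most $J$
Gaussian classes, with free weights, means and variances, so that the code
length is smallest. We determine the complexity of this problem when $J$ is
part of the input and a positive constant is added to each variance to
exclude degenerate classes. For rational inputs of bit length $L$, a global
minimizer can be found in time $N^{O(\log J)}L^{O(1)}$. Under the exponential
time hypothesis, it cannot be found in time $L^{o(\log L)}$, so the problem is
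neither polynomially solvable nor NP-hard. On the other hand, a
classification within $\epsilon$ nats of the shortest total code length can
always be found in time polynomial in $L$ and $1/\epsilon$.
\end{abstract}

\section{Introduction}

A blind classifier receives real samples $x_1,\ldots,x_N$ from $J$ unknown
sources and has to group them by source. Gray level segmentation of images
and cluster analysis are typical applications.

Ma \cite{ma09} proposed to choose the grouping that compresses best when each
class gets its own Gaussian code. The analysis in \cite{ma10} shows that a
global minimizer of the code length is a Maximum A Posteriori (MAP) rule for
the fitted model, and studies the accuracy of that model. The same criterion
is known as the Gaussian classification likelihood \cite{symons,celeux} and as
cross-entropy clustering \cite{tabor}. Restricted to intervals, it is the
minimum error thresholding criterion \cite{kittler}. Statistical guarantees
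for such methods usually assume a global minimizer \cite{ma10,davis}, or a
good starting point and well separated sources \cite{chen}. This leaves the
question of whether the best compressing classification can be computed.

For the least squares criterion on the line, the answer is classical. Optimal
classes are intervals \cite{fisher}, and dynamic programming finds them in
polynomial time. This extends to families whose densities cross at most once
\cite{nielsen}. Gaussian densities with different variances can cross twice,
so a wide class can surround many narrow ones. One can enumerate nested
partitions \cite{boros} or use general results on partition polytopes
\cite{hwang}, but the running time is then exponential in $J$. We know of no
earlier bound for this criterion that avoids the exponential dependence, and
of no hardness result on the line. Fitting a mixture \emph{density}, for which
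see \cite{liu}, is a different problem and is not treated here.

In this paper, we prove three results.
\begin{itemize}
\item A global minimizer can be computed in time $N^{O(\log J)}L^{O(1)}$,
where $L$ is the input length. For samples on a uniform grid of $Q$ levels,
time polynomial in $L$ and $Q$ suffices (Theorem \ref{thm_exact}).
\item A classification whose total code length is within $\epsilon$ of the
minimum can be computed in time polynomial in $L$ and $1/\epsilon$
(Theorem \ref{thm_approx}). For $\epsilon<1/(2N)$, it is exactly the MAP rule
of its own fitted model.
\item Under the exponential time hypothesis (ETH), no algorithm computes a
global minimizer in time $L^{o(\log L)}$ (Theorem \ref{thm_lower}).
\end{itemize}
Thus, under ETH, the exact problem has complexity $L^{\Theta(\log L)}$. All
three results concern scalar rational samples and the regularized objective
(\ref{eq_G}). No assumption is made on how the samples were generated.

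The quasi-polynomial behavior comes from parametric shortest paths. When edge
weights depend linearly on a parameter, a graph with $V$ nodes has
$V^{O(\log V)}$ different shortest paths \cite{gusfield}. This count is
attained \cite{carstensen,mulmuley}, even by planar graphs \cite{gajjar}, and
it was used in \cite{nikolova} to optimize nonlinear path objectives. Our
lower bound borrows the threefold recursion of \cite{carstensen,mulmuley}. A
large number of paths does not by itself imply computational hardness, and two
further steps are needed. We make the paths tie exactly, so that a coloring
problem can be planted among them. We then realize the resulting path problem
by unweighted samples on a line.

Notation: logarithms written $\ln$ are natural, and $H(\cdot)$ is the entropy
in nats. Sets of samples are counted with multiplicity, and $\triangle$ is the
symmetric difference. We put $\psi(t)=t-1-\ln t$, which is nonnegative and
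vanishes only at $t=1$. We use ETH only through the following consequence
\cite{ipz}: 3-colorability of graphs with $n$ vertices cannot be decided in
time $2^{o(n)}$.

Section \ref{sec_problem} states the optimization problem. Section
\ref{sec_necessary} describes the shape of its solutions. Section
\ref{sec_algorithms} gives the algorithms, Section \ref{sec_lower} proves the
lower bound, and Section \ref{sec_conclusion} concludes.

\section{Blind Signal Classification Problem}
\label{sec_problem}

The input consists of rational samples $x_1\leq\cdots\leq x_N$, an integer
$2\leq J\leq N$ and a rational $\sigma_0>0$. Its bit length is $L$. Consider a
partition $\mathcal P$ of the samples into at most $J$ nonempty classes. Let
$\alpha_i$ be the fraction of samples in class $i$, and $\sigma_i^2$ their
empirical variance. The objective is
\begin{align}
\label{eq_G}
G=\exp\left(2H(\alpha_1,\alpha_2,\ldots)\right)
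\prod_i\left(\sigma_i^2+\sigma_0^2\right)^{\alpha_i}.
\end{align}
The objective of \cite{ma10} is the case $\sigma_0=0$. That objective vanishes
whenever some class is a single sample, so it needs a regularization. The
additive term plays the role of quantization noise, as in lossy coding length
segmentation \cite{mdhw}, and may be arbitrarily small. After rescaling the
samples, we assume $\sigma_0=1$.

For a nonempty class $S$, let $\mu_S$ be its mean and $v_S$ be one plus its
variance. Define the costs
\begin{align}
C(S)=\frac{|S|}{2}\ln v_S-|S|\ln|S|,\qquad
C(\mathcal P)=\sum_{S\in\mathcal P}C(S).
\end{align}
The \emph{total code length} is $(N/2)\ln G=C(\mathcal P)+N\ln N$, so we
minimize $C(\mathcal P)$.

For a parameter $\theta=(w,\mu,v)$ with $w,v>0$, let
\begin{align}
\ell_\theta(x)=\frac{(x-\mu)^2+1}{2v}+\frac12\ln v-\ln w-\frac32,\qquad
C_\theta(S)=w+\sum_{x\in S}\ell_\theta(x).
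\end{align}
Up to a constant, $\ell_\theta(x)$ is the negative logarithm of a weighted
Gaussian density, averaged over a unit variance noise added to $x$. We write
$\ell_S$ for $\ell_\theta$ at the fitted parameter $\theta_S=(|S|,\mu_S,v_S)$.
The MAP rule of the fitted model sends $x$ to the class with the smallest
$\ell_S(x)$.

\begin{lemma}
\label{lem_identity}
For every nonempty $S$ and every $\theta$,
\begin{align}
\label{eq_identity}
C_\theta(S)-C(S)=|S|\left[\psi\left(\frac{w}{|S|}\right)
+\frac12\psi\left(\frac{v_S}{v}\right)+\frac{(\mu-\mu_S)^2}{2v}\right].
\end{align}
Hence $C(S)=\min_\theta C_\theta(S)$, with the minimum at $\theta_S$. The same
holds for fractional memberships, and the derivative of $C(S)$ with respect to
the membership of a sample $x$ is $\ell_S(x)$.
\end{lemma}
\begin{proof}
Substituting $\sum_{x\in S}[(x-\mu)^2+1]=|S|\,[v_S+(\mu-\mu_S)^2]$ gives
(\ref{eq_identity}). As a function of the memberships, $C_{\theta_S}$ is
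affine, lies above the smooth function $C$, and touches it at $S$. So the two
have the same derivatives there.
\end{proof}

\section{Necessary Condition for Near-Optimal Solutions}
\label{sec_necessary}

In this section, we give a quantitative form of the MAP condition of
\cite[Theorem III.1]{ma10}. It excludes ties and applies to approximate
minimizers.

\begin{theorem}
\label{thm_map}
Suppose that $C(\mathcal P)$ exceeds the minimum by less than $1/(2N)$. Then
$\ell_S(x)<\ell_{S'}(x)$ for all distinct $S,S'\in\mathcal P$ and all
$x\in S$.
\end{theorem}
\begin{proof}
Suppose not, and move $x$ from $S$ to $S'$ while keeping all parameters. The
sum of the terms $C_\theta$ does not increase. Now refit the parameters, and
drop $S$ if it has become empty. Let $n\leq N$ be the new size of $S'$. By
(\ref{eq_identity}), refitting saves at least $n\psi(1-1/n)\geq 1/(2n)$. This
gives a partition with cost below the minimum, a contradiction.
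\end{proof}

A partition is \emph{noncrossing} if there are no indices $n_1<n_2<n_3<n_4$
with $x_{n_1},x_{n_3}$ in one class and $x_{n_2},x_{n_4}$ in another. Such
partitions are called nested in \cite{boros}.

\begin{corollary}
\label{cor_noncrossing}
Every optimal partition keeps equal samples together and is noncrossing.
\end{corollary}
\begin{proof}
By Theorem \ref{thm_map}, the class of a sample is determined by its value. A
crossing would give four increasing points at which $\ell_S-\ell_{S'}$
alternates in sign. This is impossible for a polynomial of degree at most two.
\end{proof}

\begin{remark}
Soft memberships do not lower the minimum, because $C_\theta$ is affine in the
memberships (compare \cite{mdhw}). Restricting the classes to intervals can
raise it without bound. Take $J=2$, four samples at $0$, and one at each of
$\pm a$. The optimal cost is $2\ln a+O(1)$, while every partition into
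intervals costs at least $5\ln a-O(1)$.
\end{remark}

\section{Algorithms for Global Optimization}
\label{sec_algorithms}

In this section, we reduce the problem to shortest paths. Fix a set $\Theta$
of parameters, either finite or the set of all parameters. Let $W(l,r,j)$ be
the minimum of $\sum_S\min_{\theta\in\Theta}C_\theta(S)$ over noncrossing
partitions of $x_l,\ldots,x_r$ into at most $j$ classes. If $\Theta$ contains
all parameters, Corollary \ref{cor_noncrossing} shows that $W(l,r,j)$ is the
minimum cost over all partitions of these samples into at most $j$ classes.

Given $l,r,j$ and $\theta$, form a directed acyclic graph with nodes $(n,i)$,
where $l\leq n\leq r+1$ and $1\leq i\leq j$. For $n<n'$, it has two kinds of
edges.
\begin{itemize}
\item A \emph{run edge} $(n,i)\to(n',i)$ has weight
$\ell_\theta(x_n)+\cdots+\ell_\theta(x_{n'-1})$.
\item A \emph{gap edge} $(n,i)\to(n',i+u)$, where $n>l$ and $u\geq1$, has
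weight $W(n,n'-1,u)$.
\end{itemize}
A path is \emph{complete} if it leads from $(l,1)$ to some node $(r+1,i)$.

\begin{lemma}
\label{lem_recursion}
$W(l,r,j)$ is the minimum, over $\theta=(w,\mu,v)\in\Theta$ and complete
paths, of $w$ plus the weight of the path. Paths with at most $2j$ edges
suffice.
\end{lemma}
\begin{proof}
Given a complete path, put the samples of all its runs into one class, and
partition each gap optimally. This is a noncrossing partition with at most $j$
classes, and its value is at most $w$ plus the weight of the path.

Conversely, take a partition attaining $W(l,r,j)$, and let $S$ be the class of
$x_l$. Call a maximal block of consecutive indices outside $S$ a gap. A class
that meets two gaps would cross $S$. So every other class lies in a single
gap, and there are at most $j-1$ gaps. The runs of $S$ and the gaps form a
complete path with at most $2j$ edges. With the best $\theta$ for $S$, its
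weight plus $w$ is at most $W(l,r,j)$.
\end{proof}

The next lemma is a repeated squaring argument in the spirit of
\cite{gusfield,mulmuley}. We include the proof and do not claim it as new.

\begin{lemma}
\label{lem_parametric}
Let a directed acyclic graph have $V$ nodes and no parallel edges. Let its
edge weights be rational affine functions of $\lambda\in\mathbb R^3$, and let
$1\leq t\leq V$. In time $V^{O(t)}$ times a polynomial in the bit length, one
can list a set of paths with the following property. For every $\lambda$ and
every pair of nodes, the set contains a shortest path among those with at most
$2^t$ edges, if there is any.
\end{lemma}
\begin{proof}
A table holds at most one path for each ordered pair of nodes. Call it
$(t,\lambda)$-correct if it holds the shortest paths just described. The table
of edges and empty paths is $(0,\lambda)$-correct for all $\lambda$.

From a $(t,\lambda)$-correct table we get a $(t+1,\lambda)$-correct one by
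choosing, for each pair, the first best intermediate node. These choices
depend only on the signs of at most $V^4$ affine functions of $\lambda$. In
$\mathbb R^3$, only $O(V^{12})$ sign vectors occur. They can be listed in
polynomial time by adding the functions one at a time and testing feasibility
with linear programming. So each table has $O(V^{12})$ successors. We output
the paths of all tables obtained after $t$ rounds.
\end{proof}

\begin{theorem}
\label{thm_exact}
An optimal partition can be computed in $N^{O(\log J)}L^{O(1)}$ bit
operations. If the samples lie on a given uniform grid of $Q$ levels, it can
be computed in $(LQ)^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
The number $e^{2C(\mathcal P)}=\prod_S(v_S/|S|^2)^{|S|}$ is rational and has
$L^{O(1)}$ bits. So costs can be compared exactly in polynomial time, and two
different costs differ by at least some $\tau=2^{-L^{O(1)}}$.

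Let $\Theta$ contain all parameters. We find an optimal partition for each
$(l,r,j)$, in order of increasing $r-l$. The gap weights are then already
known, and we round them to rationals with error at most $\tau/(3N)$. The edge
weights are now rational affine functions of the three coefficients of the
quadratic $\ell_\theta$. Apply Lemma \ref{lem_parametric} with
$t=\lceil\log_2(2j)\rceil$, and keep the cheapest partition given by a listed
complete path.

Let $\theta$ attain the minimum in Lemma \ref{lem_recursion}. For its
coefficients, the list contains a shortest complete path for the rounded
weights among those with at most $2^t$ edges. Any path has at most $N$ edges,
so the partition of this path costs at most $W(l,r,j)+2\tau/3$. It is
therefore optimal. Since $V\leq(N+1)J$, the time bound follows.

On a grid, $C(S)$ is determined by the number of samples in $S$, the sum of
their level indices, and the sum of the squared indices. This triple takes
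$(NQ)^{O(1)}$ values. For each node and each triple of the runs used so far,
keep a path with the smallest total gap weight. This dynamic program replaces
Lemma \ref{lem_parametric} and takes time $(LQ)^{O(1)}$.
\end{proof}

\begin{theorem}
\label{thm_approx}
For $0<\epsilon<1$, a partition into at most $J$ classes whose total code
length is within $\epsilon$ of the minimum can be computed in
$(L/\epsilon)^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
Put $\delta=\sqrt{\epsilon/(2N)}$ and $R=x_N-x_1$. Let $\Theta$ consist of all
$(w,\mu,v)$ with
\begin{align}
w\in\{1,\ldots,N\},\qquad v=e^{i\delta}\leq e(1+R^2),\qquad
\mu=x_n+k\delta\sqrt v,
\end{align}
where $i\geq0$, $1\leq n\leq N$ and $|k|\leq1/\delta$ are integers. Then
$|\Theta|=O(N^3\epsilon^{-1}\ln(2+R))$.

Given a class $S$, take $w=|S|$ and $v\in[v_S,e^\delta v_S]$. Some sample of
$S$ is within $\sqrt v$ of $\mu_S$, so we can also arrange
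$|\mu-\mu_S|\leq\delta\sqrt v$. Since $\psi(e^{-t})\leq t^2/2$ for $t\geq0$,
(\ref{eq_identity}) gives $C_\theta(S)\leq C(S)+|S|\delta^2$. An optimal
partition is noncrossing, so $W(1,N,J)$ is at most the minimum cost plus
$\epsilon/2$.

Evaluate each $\ell_\theta(x_n)$ with error at most $\epsilon/(4N)$, and run
the recursion of Lemma \ref{lem_recursion} with these values. This takes
polynomially many shortest path computations. Rounding changes the value of
any partition by at most $\epsilon/4$, and $C(S)\leq C_\theta(S)$ always
holds. So the output is within $\epsilon$ of the minimum.
\end{proof}

\begin{remark}
With $\epsilon=1/(3N)$, the algorithm runs in polynomial time. By Theorem
\ref{thm_map}, its output is exactly the MAP rule of its own fitted model.
\end{remark}

\section{Lower Bound on Computational Complexity}
\label{sec_lower}

In this section, we show that the exponent in Theorem \ref{thm_exact} has the
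right order. We need an auxiliary \emph{walk problem}. For even $T$, let
$\mathcal S_t$ be the set of integers $s\equiv t\pmod 2$ with
$|s|\leq\min(t,T-t)$. A walk is a sequence $s_0,\ldots,s_T$ with
$s_t\in\mathcal S_t$ and $|s_t-s_{t-1}|=1$. Given rational tables $g_t$ and
$\gamma_t$, the problem is to find a walk minimizing
\begin{align}
\label{eq_walk}
E=\sum_{t=1}^Tg_t(s_{t-1},s_t)-\left(\sum_{t=1}^{T-1}\gamma_t(s_t)\right)^2.
\end{align}

\begin{lemma}
\label{lem_walk}
From a graph with $k^2$ vertices, one can construct in time $2^{O(k)}$ a walk
problem whose minimum is zero if and only if the graph is 3-colorable.
\end{lemma}
\begin{proof}
\emph{Step 1: codes.} Split the vertices into $k$ groups of size $k$. Number
the pairs (group, 3-coloring of that group) by $u=0,\ldots,q-1$, where
$q=k3^k$. Give $u$ the code $u+2qu^2$, which is at most $B=2q^3$. The sum of
the codes of $u$ and $u'$ determines $u+u'$ and $u^2+u'^2$, and therefore
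determines $\{u,u'\}$.

\emph{Step 2: variables.} Let $\Omega_0$ be the empty word, and let
\begin{align}
\Omega_j=\Omega_{j-1}\;j^+\;\Omega_{j-1}\;j^-\;\Omega_{j-1}.
\end{align}
The word $\Omega_k$ has $P=3^k-1$ positions. A position $p$ holding the letter
$j^\pm$ has level $j(p)=j$ and sign $\varepsilon_p=\pm1$. Let $1/\omega_j$ be
the number of positions of level $j$. Each position carries a variable
$y_p\in\{0,\ldots,B\}$, and we put $r_p=\sum_{i\leq p}\varepsilon_iy_i$. Call
level $j$ \emph{uniform} if all its variables have one value, denoted $d_j$.

For $l<j(p)$, let $p'$ and $p''$ be the nearest positions holding $l^+$ to the
right and to the left of $p$, respectively. Define
\begin{align}
X_{p,l}=\varepsilon_p\left(r_{p'-1}y_{p'}-r_{p''-1}y_{p''}\right),
\qquad\mbox{so that }|X_{p,l}|\leq2PB^2.
\end{align}
Position $p$ is immediately preceded and followed by copies of $\Omega_l$. If
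levels $1,\ldots,l$ are uniform, then every copy of $\Omega_l$ or
$\Omega_{l-1}$ contributes zero to the running sum $r$. In that case
$r_{p'-1}=r_p$ and $r_{p''-1}=r_{p-1}$, and so
\begin{align}
\label{eq_product}
X_{p,l}=y_pd_l.
\end{align}

\emph{Step 3: forcing uniformity.} Let $\delta=1/(100P^2B^2)$. For real $\mu$,
and with $j=j(p)$ in each term, define
\begin{align}
F(y,\mu)=\mu^2+\sum_{p=1}^P\omega_j\delta^j
\left[\delta^jy_p^2-2y_p\mu+2\sum_{l<j}\delta^lX_{p,l}\right].
\end{align}
Suppose the levels below $i$ are uniform, and put $c=\sum_{l<i}d_l\delta^l$.
By (\ref{eq_product}), $\mu^2$ and the terms of these levels add up to
$(\mu-c)^2$. In particular, $\min_\mu F=0$ if all levels are uniform.

Otherwise, let $i$ be the first level that is not uniform, and write
$\mu-c=\delta^i\nu$. Let $\bar y\in[0,B]$ be the mean of the variables of
level $i$. Their variance is at least $\omega_i/2\geq1/(2P)$. We apply
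(\ref{eq_product}) for every $l<i$, and bound the remaining terms of the
levels $j>i$ by geometric series. This gives
\begin{align}
\delta^{-2i}F&\geq\sum_{p:\,j(p)=i}\omega_i(y_p-\nu)^2
-\delta\left(4B|\nu|+16PB^2\right)\notag\\
&\geq\frac1{2P}+(\nu-\bar y)^2-4B\delta|\nu-\bar y|-20PB^2\delta
\geq\frac1{2P}-24PB^2\delta>0.
\end{align}
We conclude that
\begin{align}
\label{eq_minF}
\min_\mu F(y,\mu)=F(y,0)-\Big(\sum_p\omega_{j(p)}\delta^{j(p)}y_p\Big)^2
\end{align}
is nonnegative, and is zero exactly when all levels are uniform.

\emph{Step 4: checking the coloring.} For each $j$, let $p$ be the first
position holding $j^+$. If all levels are uniform, then $r_p=d_j$, and
$r_{p'}=d_j+d_l$ for each $l<j$ and the corresponding $p'$. Add a penalty $1$
to (\ref{eq_minF}) unless $r_p$ is the code of a proper coloring of group $j$.
For each $l<j$, add a penalty $1$ unless $r_{p'}$ is the sum of the codes of
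two colorings of groups $j$ and $l$ that are proper together. By Step 1, the
penalized objective has minimum zero if and only if the graph is 3-colorable.

\emph{Step 5: conversion to a walk.} At a position with positive sign,
$2r_{p-1}y_p=r_p^2-r_{p-1}^2-y_p^2$. Hence $F(y,0)$ plus the penalties has the
form $\sum_p[A_py_p^2+u_p(r_p)]$ for some functions $u_p$. At a position of
level $l$,
\begin{align}
A_p\geq\omega_l\delta^{2l}-\sum_{j>l}\delta^{j+l}
\geq\delta^{2l}(\omega_l-2\delta)>0.
\end{align}
Write $y_p$ as a sum of bits $b_{p,1},\ldots,b_{p,B}$, and replace $A_py_p^2$
by $A_p\sum_i(2i-1)b_{p,i}$. For a given $y_p$, the minimum of this expression
is again $A_py_p^2$.

Let the bits, in order, make the steps $\varepsilon_p(2b_{p,i}-1)$ of a walk.
Then $s_{pB}=2r_p-B\sum_{i\leq p}\varepsilon_i$. So each $u_p(r_p)$ is a
function of $s_{pB}$, and the squared sum in (\ref{eq_minF}) is the square of
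an affine function of $s_B,\ldots,s_{PB}$. Append $PB$ steps of zero cost to
return to the origin. This gives the form (\ref{eq_walk}) with
$T=2PB=2^{O(k)}$.
\end{proof}

We now realize an arbitrary walk problem by samples. The state of the walk is
stored in a chain of small cells. One very wide class collects one sample
between each two neighboring cells, and its variance produces the square in
(\ref{eq_walk}).

Multiply the tables $\gamma_t$ by a small constant and the tables $g_t$ by its
square, so that all entries lie in $[-1,1]$. Let $m\geq T$ be an integer that
bounds the bit length of the instance and exceeds a suitable absolute
constant. Different values of $E$ differ by at least $4^{-m}$. Asymptotic
notation now refers to $m\to\infty$.

Let $a$ be a large absolute integer, to be fixed in Lemma \ref{lem_rigid}. Put
$v_0=1+a^2$ and
\begin{align}
\phi(y)=\frac12\ln(4v_0)-\frac12\left(1-\frac1{v_0}\right)(y^2+1).
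\end{align}
For large $a$, the positive root $b$ of $\phi$ satisfies $2<b<a/2$, and
$\phi'\leq-1/2$ on $[b-1,b+1]$. Set
\begin{align}
K=4T,\quad\eta=m^{-4},\quad z=m^6,\quad M=m^{40},\quad
\kappa=\frac{a^2-b^2}{2v_0},\quad
\Delta=\left\lfloor\frac{\kappa\eta z}{2}\right\rfloor,\quad
U=\frac{\kappa\eta z^2}{2v_0}.
\end{align}
Thus $U=\Theta(m^8)$. (Any integer within $O(1)$ of this $\Delta$ serves
equally well.) Let $D$ be a power of two such that $f=\ln(\sqrt2D)$ is within
$1$ of $z^2/(2v_0)+(2T-1)U$. We take $J=4T+3$ and the following samples. An
\emph{atom} is a group of equal samples.
\begin{itemize}
\item \emph{Cells.} For $0\leq i\leq2T$, cell $i$ has center $c_i=2z(i-T)$. It
has a \emph{core} of $4M$ samples at $c_i$ and two \emph{wings} of $M$ samples
each at $c_i\pm a$. It also has $K$ \emph{tuning atoms} of $\eta M$ samples
each, at $c_i+y_1,\ldots,c_i+y_K$. The offsets $y_j\in[b-1,b+1]$ depend on $i$
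and are chosen in Lemma \ref{lem_tuning}.
\item \emph{Junctions.} There is a junction between cell $2t$ and each of its
neighbors. Its point with coordinate $\xi$ is at distance $z+\Delta\xi$ from
$c_{2t}$, and so at distance $z-\Delta\xi$ from the center of the neighbor.
For each $s\in\mathcal S_t$, the junction has one sample at $\xi=2s-1/2$,
called \emph{marker} $s$, and one at $\xi=2s-3/2$, called \emph{lock} $s$. For
$0<t<T$, marker $s$ on the right of cell $2t$ is then shifted by
$\gamma_t(s)$. It keeps its nominal coordinate.
\item \emph{Far samples.} There is one sample at each of $\pm D$.
\end{itemize}
There are $O(m^{41})$ samples, of which $O(m^2)$ lie in junctions.

For a \emph{state} $e\in\{0,\ldots,K\}$ of cell $i$, let $O_i(e)$ consist of
the wings and the tuning atoms $1,\ldots,e$. Let $I_i(e)$ consist of the core
and the other tuning atoms. Without tuning atoms, these classes would have
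parameters $(2M,c_i,v_0)$ and $(4M,c_i,1)$, which we call the reference
values. At the reference values, $(\ell_O-\ell_I)(c_i+y)=\phi(y)$.

The state $e=2T-2s$ of cell $2t$ encodes the point $s\in\mathcal S_t$. The
state $e=2T+s+s'$ of cell $2t-1$ encodes the step from
$s\in\mathcal S_{t-1}$ to $s'=s\pm1\in\mathcal S_t$. By parity, this step is
determined by $e$. All other states are \emph{inadmissible}.

For a sample with coordinate $\xi$ in a junction next to cell $i$, put
\begin{align}
\rho=e-2T+1+(-1)^i\xi.
\end{align}
This is half an odd integer, so $|\rho|\geq1/2$. Let $\mathcal R_i(e)$ be the
set of these samples with $\rho<0$. We say that the cell \emph{requests} them.
Substituting the admissible states gives the following rules at each junction.
\begin{itemize}
\item An even cell that encodes $s$ requests the markers with label $<s$ and
the locks with label $\leq s$.
\item An odd cell whose step has endpoint $\bar s$ on this side requests the
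markers and the locks with label $>\bar s$.
\end{itemize}
If $\bar s=s$, then marker $s$ is not requested, and every other sample of the
junction is requested exactly once. If $\bar s<s$, then $(s-\bar s)/2$ locks
are requested twice.

Finally, define the net cost of a state and its target value by
\begin{align}
A_i(e)&=C(I_i(e))+C(O_i(e)\cup\mathcal R_i(e))-f|\mathcal R_i(e)|,\\
\tau_i(e)&=\frac{U}{24}(e-2T)+
\begin{cases}
m^3U,&e\mbox{ inadmissible},\\
g_t(s,s')/(4D^2),&i=2t-1\mbox{ and }e\mbox{ encodes }(s,s'),\\
-(2T+2)\sum x^2/(4D^2),&i=2t\mbox{ and }e\mbox{ encodes }s.
\end{cases}
\end{align}
The last sum runs over the markers with label $s$ in the junctions next to
cell $2t$.

\begin{lemma}
\label{lem_tuning}
For each cell, one can compute in time $m^{O(1)}$ rational offsets
$y_1>\cdots>y_K$ with the following properties.
\begin{enumerate}
\item There is a number $\Gamma_i$ with
$|A_i(e)-\tau_i(e)-\Gamma_i|\leq D^{-4}$ for all $e$.
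\item For every $e$ and every set $Y$ of junction samples,
\begin{align}
\label{eq_request}
C(I_i(e))+C(O_i(e)\cup Y)-f|Y|\geq A_i(e)+\frac U3\,|Y\triangle\mathcal R_i(e)|.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $i$ and move the center to the origin. Let
$F_e=C(I(e))+C(O(e))$. By Lemma \ref{lem_identity}, $(F_e-F_{e-1})/(\eta M)$
is the average of $(\ell_O-\ell_I)(y_e)$ while atom $e$ is moved gradually
from $I$ to $O$. During this move, the parameters $(w/M,\mu,v)$ of each class
are smooth functions of the three sums $\eta\sum_ju_jy_j^k$, $k=0,1,2$, where
the $u_j\in[0,1]$ are the memberships of the tuning atoms. So the parameters
are within $O(K\eta)$ of their reference values, and their gradients in $y$
have $\ell_1$ norm $O(K\eta)$.

In the same way, $A(e)-F_e$ is an average of sums of $O(m)$ terms
$\ell_O(x)-f$. Each term, and the $\ell_1$ norm of its gradient in $y$, is
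$O(z^2)$. Thus $A(e)-F_e$, its gradient, and $\tau(e)$ are all $O(m^{13})$,
whereas $\eta M=m^{36}$. It follows that, on $[b-1,b+1]^K$,
\begin{align}
\frac{[A(e)-\tau(e)]-[A(e-1)-\tau(e-1)]}{\eta M}=\phi(y_e)+R_e(y),
\qquad|R_e|+\|\nabla R_e\|_1=O(K\eta).
\end{align}
The map $y\mapsto(\phi^{-1}(-R_e(y)))_{e=1}^K$ sends this cube into itself. It
is a contraction in the maximum norm, with ratio $O(K\eta)=o(1)$. At its fixed
point, $A(e)-\tau(e)$ is constant and $y_e=b+O(K\eta)$. Since
$\ln D=O(m^{12})$, polynomially many iterations with polynomially many bits
give rational offsets with the first property.

To check the order of the offsets, let $\phi_e=\ell_{O(e)}-\ell_{I(e)}$ for
$0<e<K$. Evaluate the states $e\pm1$ at the parameters of state $e$. The term
$\psi(w/|S|)$ in (\ref{eq_identity}) gives, for an absolute constant $c>0$,
\begin{align}
F_{e+1}-F_e\leq\eta M\phi_e(y_{e+1})-c\eta^2M,\qquad
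F_{e-1}-F_e\leq-\eta M\phi_e(y_e)-c\eta^2M.
\end{align}
Both left sides are $O(m^{13})$ in absolute value, and $\eta^2M=m^{32}$. Hence
$\phi_e(y_e)<0<\phi_e(y_{e+1})$. The function $\phi_e$ decreases on
$[b-1,b+1]$, so $y_e>y_{e+1}$.

For the second property, note that $O(e)$ has mean $O(K\eta)$ and
\begin{align}
v_{O(e)}=1+\frac{2a^2+e\eta b^2}{2+e\eta}+O(K^2\eta^2)
=v_0(1-\kappa\eta e)+O(K^2\eta^2).
\end{align}
A sample $x$ of a neighboring junction is at distance
$z(1+(-1)^i\kappa\eta\xi/2)+O(K)$ from the center. Therefore
\begin{align}
\ell_{O(e)}(x)-f=U\rho+O(z^2K^2\eta^2+Kz+\ln M)=U(\rho+o(1)).
\end{align}
Samples of the other junctions are at distance at least $2z$, and for them
$\ell_{O(e)}(x)-f\geq U$.

All junction samples are within $O(m^7)$ of the center. Adding any fractions
of them to $O(e)$ changes $(w/M,\mu,v)$ by $O(m^{16}/M)$, and changes
$\ell_O$ at every junction sample by $O(m^{30}/M)=o(1)$. So throughout,
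$\ell_O-f\leq-U/3$ on $\mathcal R(e)$, and $\ell_O-f\geq U/3$ on the other
junction samples. Integrating the derivative of $C$ along the segment of
memberships from $\mathcal R(e)$ to $Y$ gives (\ref{eq_request}).
\end{proof}

Call a partition \emph{standard} if its classes are $I_i(e_i)$ and
$O_i(e_i)\cup Y_i$ for $0\leq i\leq2T$, together with one \emph{background}
class. Here the $Y_i$ are disjoint sets of junction samples. The background
holds $\pm D$ and the remaining junction samples. Each walk defines a standard
partition, in which the states encode the walk and $Y_i=\mathcal R_i(e_i)$. We
call it a \emph{walk partition}. Its background holds $\pm D$ and, at each of
the $2T$ junctions, the marker visited by the walk.

\begin{lemma}
\label{lem_rigid}
If the constant $a$ is large enough, every optimal partition is standard.
\end{lemma}
\begin{proof}
Fix an optimal partition. By Corollary \ref{cor_noncrossing}, it splits no
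atom. For a class $S$, put $w=|S|/M$ and $q=\sum_{x\in S}(x-\mu_S)^2/M$. We
use the normalized cost
\begin{align}
c(S)=\frac{C(S)+|S|\ln M}{M}=V(S)-w\ln w,\qquad
V(S)=\frac w2\ln\left(1+\frac qw\right).
\end{align}
The function $V$ is nonnegative and nondecreasing in $w$ and $q$, so it is
monotone under inclusion.

Call the cores and wings \emph{anchors}. Let $S^\circ$ be the union of the
anchors in $S$, with $c(\emptyset)=V(\emptyset)=0$. Call a nonempty union of
anchors \emph{good} if it is a single core or the two wings of one cell. There
are $J-1$ good sets. Let $c^\ast=O(m)$ be their total normalized cost.

A walk partition has normalized cost $c^\ast+o(1)$. Indeed, each cell differs
from its reference cost by $O(K\eta)$, and the background contributes
$O(m^{13}/M)$. The samples outside the anchors have total normalized weight
$O(m^{-2})$. By convexity, removing them lowers $\sum_Sw\ln w$ by at most
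$O(m^{-2}\ln m)$. So our optimal partition satisfies
\begin{align}
\label{eq_budget}
\sum_Sc(S^\circ)+\sum_S\left[V(S)-V(S^\circ)\right]\leq c^\ast+o(1).
\end{align}

A class holding a far sample and an atom of a cell would have
$V(S)\geq(\eta/2)\ln(D^2/(8M))=\Omega(m^8)$. This contradicts
(\ref{eq_budget}), since the terms $w\ln w$ add up to at most $O(m\ln m)$.
Hence at most $J-1$ classes contain anchors.

Put $\Lambda=\ln a$. Give one price to all cores and one to all wings, so that
every good set $Z$ has total price $\pi(Z)=c(Z)+3\Lambda$. Up to terms bounded
independently of $a$, a core has price $3\Lambda$ and a wing has price
$5\Lambda/2$. Within one cell, the sets that are not good are a single wing, a
core with one wing, and all three anchors. To the same accuracy, their costs
are $0$, $5\Lambda$ and $6\Lambda$. Their slacks $c(Z)+3\Lambda-\pi(Z)$ are
therefore $\Lambda/2$, $5\Lambda/2$ and $\Lambda$. We fix $a$ so that all
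three slacks exceed $1$.

A union of anchors that meets two cells has $q\geq z^2/2$ and $w=O(m)$. So
$c(Z)\geq(w/2)\ln(z^2/(2w^3))\geq w\ln m$, while $\pi(Z)=O(w)$. Its slack also
exceeds $1$.

Summing over the at most $J-1$ nonempty sets $S^\circ$, we find that
$\sum_Sc(S^\circ)$ is at least $c^\ast$ plus the number of these sets that are
not good. By (\ref{eq_budget}), all of them are good. The one remaining class
holds both far samples and no atom of a cell.

Now (\ref{eq_budget}) gives $V(S)\leq V(S^\circ)+o(1)=O(1)$ for every class. A
tuning atom in a class of another cell would give $q\geq\eta z^2/2$ and
$w\geq1$, which violates this bound. So every tuning atom lies in one of the
two classes of its own cell. The normalized parameters of these two classes
are then within $o(1)$ of the reference values. Hence $\ell_O-\ell_I$ is
negative at every junction sample and decreases on $c_i+[b-1,b+1]$. By Theorem
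\ref{thm_map}, the class of the core holds no junction sample, and the class
of the wings holds an initial segment of $y_1>\cdots>y_K$.
\end{proof}

\begin{lemma}
\label{lem_realize}
Every optimal partition is the walk partition of a walk that minimizes $E$.
\end{lemma}
\begin{proof}
Consider a standard partition whose background $\mathcal B$ has $h=O(m^2)$
samples. With sums taken over the junction samples in $\mathcal B$, we have
$hv_{\mathcal B}=2D^2+h+\sum x^2-(\sum x)^2/h$. Hence
\begin{align}
\label{eq_background}
C(\mathcal B)=hf-\frac32h\ln h+
\frac{h^2+h\sum x^2-\left(\sum x\right)^2}{4D^2}+O(D^{-3}).
\end{align}
In particular, $C(\mathcal B)=hf+o(U)$. The number $h+\sum_i|Y_i|$ is the same
for all standard partitions. Put $Z=\sum_i|Y_i\triangle\mathcal R_i(e_i)|$. By
Lemma \ref{lem_tuning}, there is a number $\Gamma$, independent of the
partition, such that
\begin{align}
\label{eq_total}
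C(\mathcal P)\geq\Gamma+\sum_i\tau_i(e_i)+\frac U3Z-o(U).
\end{align}
Equality holds up to $o(U)$ when $Z=0$.

If some state is inadmissible, then
$\sum_i\tau_i(e_i)\geq m^3U-O(m^2U)\geq U$. Suppose all states are admissible.
At each junction, let $d=(\bar s-s)/2$ be the integer mismatch between the two
cells. Since $\mathcal S_0=\mathcal S_T=\{0\}$, we have
$\sum_i(e_i-2T)=2\sum d$. A lock that is requested twice contributes to $Z$,
so $Z\geq\sum\max(-d,0)$. Then (\ref{eq_total}) gives
\begin{align}
C(\mathcal P)\geq\Gamma+\frac U{12}\sum d+\frac U3Z-o(U)
\geq\Gamma+\frac U{12}\sum|d|+\frac U6Z-o(U).
\end{align}
Walk partitions cost $\Gamma+o(U)$. With Lemma \ref{lem_rigid}, it follows
that an optimal partition has admissible states, no mismatch, and $Z=0$. It is
therefore a walk partition.

For a walk partition, $h=2T+2$. Before the shifts, the two background markers
next to an interior even cell are symmetric about its center. The centers are
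symmetric about the origin, and so are the two markers next to the end cells.
Thus $\sum x=\sum_t\gamma_t(s_t)$. The targets of the even cells cancel the
term $h\sum x^2$ in (\ref{eq_background}), and the terms $U(e_i-2T)/24$ add up
to zero. So, for a number $\Gamma'$ that does not depend on the walk,
\begin{align}
C(\mathcal P)=\Gamma'+\frac{E}{4D^2}+O(D^{-3}).
\end{align}
Different values of $E$ differ by at least $4^{-m}$, and $D^{-1}=o(4^{-m})$.
The lemma follows.
\end{proof}

\begin{theorem}
\label{thm_lower}
Assume ETH. Then no algorithm finds a partition minimizing (\ref{eq_G}) for
all inputs in time $L^{o(\log L)}$.
\end{theorem}
\begin{proof}
Given a graph, add isolated vertices until it has $k^2$ vertices, with $k$ as
small as possible. Lemma \ref{lem_walk} gives a walk problem with
$m=2^{O(k)}$. The construction above turns it, in time $m^{O(1)}$, into a
classification problem with $L=2^{O(k)}$. By Lemma \ref{lem_realize}, the
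markers in the background of an optimal partition form an optimal walk.
Evaluating $E$ on this walk decides 3-colorability. An algorithm with running
time $L^{o(\log L)}$ would do so in time $2^{o(k^2)}$, contrary to ETH.
\end{proof}

\begin{remark}
Since $J\leq L$, the exponent $O(\log J)$ in Theorem \ref{thm_exact} cannot be
replaced by $o(\log J)$ under ETH. The problem is also not NP-hard under ETH,
since Theorem \ref{thm_exact} would then decide 3-colorability in
quasi-polynomial time. The hard instances use samples of high precision, and
their best costs differ by very little. Theorems \ref{thm_exact} and
\ref{thm_approx} show that superpolynomially many grid levels and
superpolynomially small differences are both necessary for hardness.
\end{remark}

\section{Conclusion}
\label{sec_conclusion}

We have determined the complexity of compression based classification for
scalar samples, regularized variances and an arbitrary number of classes. The
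global minimizer can be computed in quasi-polynomial time, and the order of
the exponent is optimal under ETH. Polynomial time is enough when the samples
are uniformly quantized to polynomially many levels. It is also enough, for
arbitrary rational samples, to come within an inverse polynomial number of
nats of the shortest total code length. Vector valued samples are not covered
by these algorithms, because the noncrossing structure is special to the line.

\begin{thebibliography}{99}

\bibitem{ma09} X. Ma, ``Novel blind signal classification method based on data
compression,'' in \emph{Proc. Int. Conf. Information Technology: New
Generations}, 2009.

\bibitem{ma10} X. Ma, ``Performance analysis for data compression based signal
classification methods,'' arXiv preprint, January 2010.

\bibitem{symons} M. J. Symons, ``Clustering criteria and multivariate normal
mixtures,'' \emph{Biometrics}, vol. 37, 1981.

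\bibitem{celeux} G. Celeux and G. Govaert, ``A classification EM algorithm for
clustering and two stochastic versions,'' \emph{Comput. Statist. Data Anal.},
vol. 14, 1992.

\bibitem{tabor} J. Tabor and P. Spurek, ``Cross-entropy clustering,''
\emph{Pattern Recognition}, vol. 47, 2014.

\bibitem{kittler} J. Kittler and J. Illingworth, ``Minimum error
thresholding,'' \emph{Pattern Recognition}, vol. 19, 1986.

\bibitem{davis} D. Davis, M. D\'iaz and K. Wang, ``Clustering a mixture of
Gaussians with unknown covariance,'' arXiv:2110.01602.

\bibitem{chen} X. Chen and A. Y. Zhang, ``Optimal clustering in anisotropic
Gaussian mixture models,'' arXiv:2101.05402.

\bibitem{fisher} W. D. Fisher, ``On grouping for maximum homogeneity,''
\emph{J. Amer. Statist. Assoc.}, vol. 53, 1958.

\bibitem{nielsen} F. Nielsen and R. Nock, ``Optimal interval clustering:
application to Bregman clustering and statistical mixture learning,''
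\emph{IEEE Signal Process. Lett.}, vol. 21, 2014.

\bibitem{boros} E. Boros and F. K. Hwang, ``Optimality of nested partitions
and its application to cluster analysis,'' \emph{SIAM J. Optim.}, vol. 6,
1996.

\bibitem{hwang} F. K. Hwang, S. Onn and U. G. Rothblum, ``A polynomial time
algorithm for shaped partition problems,'' \emph{SIAM J. Optim.}, vol. 10,
1999.

\bibitem{liu} A. Liu, J. Li and A. Moitra, ``Robust model selection and
nearly-proper learning for GMMs,'' arXiv:2106.02774.

\bibitem{gusfield} D. Gusfield, ``Sensitivity analysis for combinatorial
optimization,'' Ph.D. thesis, University of California, Berkeley, 1980.

\bibitem{carstensen} P. J. Carstensen, ``The complexity of some problems in
parametric linear and combinatorial programming,'' Ph.D. thesis, University of
Michigan, 1983.

\bibitem{mulmuley} K. Mulmuley and P. Shah, ``A lower bound for the shortest
path problem,'' \emph{J. Comput. System Sci.}, vol. 63, 2001.

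\bibitem{gajjar} K. Gajjar and J. Radhakrishnan, ``Parametric shortest paths
in planar graphs,'' in \emph{Proc. FOCS}, 2019.

\bibitem{nikolova} E. Nikolova, J. A. Kelner, M. Brand and M. Mitzenmacher,
``Stochastic shortest paths via quasi-convex maximization,'' in \emph{Proc.
ESA}, 2006.

\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane, ``Which problems have
strongly exponential complexity?'' \emph{J. Comput. System Sci.}, vol. 63,
2001.

\bibitem{mdhw} Y. Ma, H. Derksen, W. Hong and J. Wright, ``Segmentation of
multivariate mixed data via lossy data coding and compression,'' \emph{IEEE
Trans. Pattern Anal. Mach. Intell.}, vol. 29, 2007.

\end{thebibliography}

\end{document}
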